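\documentclass{scrartcl}
\KOMAoptions{fontsize=10}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{mtheorem}[theorem]{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\To}{\Rightarrow}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Set}{\mathsf{Set}}
\DeclareMathOperator{\App}{App}
\DeclareMathOperator{\Ap}{Ap}
\DeclareMathOperator{\Abs}{Abs}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\last}{last}

\title{Automorphisms of the lambda calculus monad and one--sided shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In initial semantics a language is a monad, which describes substitution,
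together with module morphisms, which describe the constructors. We ask to what
extent the monad determines the constructors. For the lambda calculus modulo
$\beta\eta$ this amounts to computing the automorphisms of its monad up to
\emph{inner} ones, that is, up to conjugation by invertible terms.

For simple types every automorphism is inner. For a finitely generated system of
recursive types in which each type takes finitely many arguments, the outer
automorphism group is the automorphism group of a one--sided shift of finite
type, labelled by isomorphism classes of types. For the untyped calculus it is an
explicit group of reversible cellular automata, which contains the automorphism
group of every one--sided full shift on a finite alphabet. This group acts
faithfully on the lattice of extensional lambda theories. In contrast, the monad
of untyped terms modulo $\beta$ has no automorphism except the identity.
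\end{abstract}

\tableofcontents

\section{Introduction}

Ahrens and Zsid\'o \cite{AZ} characterize the syntax of a binding signature over
a fixed set $T$ of types as the initial \emph{representation} of that signature.
A representation is a monad on $T$--indexed families of sets, equipped with one
morphism of modules for each constructor. They use the same letter for a
representation and its monad, and warn that a single monad can carry several
representations \cite[Sec.~4.2]{AZ}.

This warning suggests a question. Suppose we know the terms of a language and
their substitution, but have forgotten the constructors. In how many ways can we
put them back so as to obtain an \emph{initial} representation? Two answers differ
by a unique automorphism of the monad, so we are asking for its automorphism group.

Raw syntax has obvious automorphisms: one may exchange the two arguments of
application. We consider instead the lambda calculus with its equations. Modulo
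$\beta\eta$, conjugation by an invertible term is an automorphism, and one might
expect that there are no others. We show that this is true for simple types and
false for the untyped calculus, and that the difference is measured by groups
known from symbolic dynamics.

\subsection{An Outer Automorphism}\label{sec:informal}

Let $\mathbf{C} = \lambda mxy.\,myx$, so that $\mathbf{C}(\mathbf{C}M) = M$ modulo
$\beta\eta$. Define a translation of untyped terms by
\begin{equation}\label{eq:flip}
 \varphi(x) = x \ ,\qquad
 \varphi(MN) = \varphi(M)\,(\mathbf{C}\,\varphi(N)) \ ,\qquad
 \varphi(\lambda x.M) = \lambda x.\,\varphi(M)[x := \mathbf{C}x] \ .
\end{equation}
Each argument is flipped when it is passed and flipped back when it is received.
The translation commutes with substitution and respects $\beta$ and $\eta$. We will
see that it is an involution, and that it is not conjugation by any term
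(Ex.~\ref{ex:flip}).

Informally, a conjugating term would have to flip every argument, every argument
of an argument, and so on. Such positions are addressed by words of positive
integers, and beyond the first letter the required operation exchanges the letters
$1$ and $2$ throughout the word. It is an infinite operation given by a finite
local rule. In general, this exchange of letters is replaced by a reversible
cellular automaton.

\subsection{Overview of the paper}

The signature of the simply--typed lambda calculus makes sense over any set $T$
with a binary operation $\To$. We assume this operation to be injective, which
covers simple types, recursive types and, for a singleton $T$, the untyped
calculus. Let $\Lambda_T$ be the monad of terms modulo $\beta\eta$. As in \cite{AZ},
morphisms of monads leave the types fixed.

For every such $T$ we describe $\Aut(\Lambda_T)$ as a group of families of tree
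automorphisms (Thm.~\ref{thm:trees}). From this we compute the outer automorphism
group in three cases (Thm.~\ref{thm:main}). Here are some instances, with $o$ an
atomic type.
\begin{center}
\begin{tabular}{ll}
 types & $\Out(\Lambda_T)$ \\ \hline
 simple types & trivial \\
 $U = U\To U\To o$ & cyclic of order $2$ \\
 $U = U\To\dots\To U\To o$ ($n$ arguments) & automorphisms of the one--sided $n$--shift \\
 untyped & the group $\R$ of automata of Def.~\ref{def:ca}
\end{tabular}
\end{center}
Two further results concern the untyped calculus. Every automorphism which is not
inner moves some extensional lambda theory (Thm.~\ref{thm:faithful}). Without the
rule $\eta$ there are no nontrivial automorphisms at all (Thm.~\ref{thm:beta}).

\subsection{Related Work}

\paragraph*{Initial semantics}
Hirschowitz and Maggesi \cite{HM} introduced exponential monads and proved that
the untyped calculus modulo $\beta\eta$ is the initial one. We use the typed form
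of their result. Hyland \cite{Hyl} likewise treats lambda calculi as algebraic
theories with additional structure. In these works morphisms are required to
preserve application and abstraction, so that the initial object has only one
endomorphism. We know of no earlier computation of the automorphisms of the
underlying monad.

\paragraph*{Invertible terms}
The inner automorphisms are well understood. Dezani--Ciancaglini \cite{Dez} and
Bergstra and Klop \cite{BK} showed that the invertible terms modulo $\beta\eta$ are
the finite hereditary permutations. Bucciarelli et al.\ \cite{BDMS} recently
extended this to all theories between $\beta\eta$ and Morris' theory
$\mathcal{H}^+$. The passage to simple types by erasure goes back to Bruce and
Longo \cite{BL}. For the resulting automorphisms of types see Soloviev \cite{Sol},
and for a recent account Altenkirch \cite{Alt}. Our Sec.~\ref{sec:hp} only adapts
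this material. Our subject is the automorphisms which do not come from invertible
terms.

\paragraph*{Shifts and outer automorphisms}
Automorphisms of one--sided shifts were studied by Hedlund \cite{Hed} and by Boyle,
Franks and Kitchens \cite{BFK}. They occur among the automorphisms of Cuntz
algebras, see Conti, Hong and Szyma\'nski \cite{CHS}, and among the outer
automorphisms of Higman--Thompson groups, see Bleak, Cameron and Olukoya \cite{BCO}.
These two works are the closest to ours in method. In particular,
Lemma~\ref{lem:twist} is the analogue of Cuntz's correspondence between unitaries
and endomorphisms \cite{Cun}, and the passage to maps which eventually commute with
a shift is central to \cite{CHS}. In those settings one--sided shifts account for a
subgroup. Here they account for the whole outer automorphism group.

\subsection*{Synopsis}

Section~\ref{sec:prelim} lists the notions and results we rely on.
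Section~\ref{sec:defs} defines the groups under consideration and states the main
theorem. Section~\ref{sec:trees} translates automorphisms into maps of trees, and
Section~\ref{sec:out} completes the proof. Section~\ref{sec:theories} treats lambda
theories and the calculus without $\eta$.

\section{Preliminaries}\label{sec:prelim}

Composition is written from right to left, and every identity is denoted by $1$.

\subsection{Monads \& Modules}

We use monads on the category $[T,\Set]$ and modules over them as in \cite{AZ}. For
a monad $P$ and types $s,t$, the module $P_t$ sends a family $V$ of variables to
$P(V)_t$. The module $P^s_t$ sends it to $P(V^{*s})_t$, where $V^{*s}$ has one
additional variable $*$ of type $s$. A morphism of modules is a family of maps
commuting with substitution. A morphism of monads $\varphi$ fixes variables and
satisfies $\varphi(M[\vec x := \vec N]) = \varphi(M)[\vec x := \varphi(\vec N)]$.

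\subsection{Results on untyped terms}

A \emph{finite hereditary permutation} with head $m$ is, inductively, a term
$\lambda x_1\dots x_n.\,mN_1\dots N_n$, where $n\geq 0$ and, for some $\pi\in S_n$,
each $N_i$ is a finite hereditary permutation with head $x_{\pi i}$. Put
$\mathbf{I}=\lambda x.x$, $\omega = \lambda x.xx$ and $\Omega=\omega\omega$. Besides
the Church--Rosser theorem we use the following published results.
\begin{enumerate}
 \item[(F1)] Let $f,f'$ have no free variable other than $m$. If $f[m:=f']$ and
  $f'[m:=f]$ are $\beta\eta$--equal to $m$, then $f$ $\beta$--reduces to a finite
  hereditary permutation with head $m$ \cite{Dez,BK}, \cite[Ch.~21]{Bar}.
 \item[(F2)] (B\"ohm) No consistent lambda theory equates two distinct closed
  $\beta\eta$--normal forms \cite[Sec.~10.4]{Bar}.
 \item[(F3)] The equation $\Omega=\mathbf{I}$ is consistent with $\beta\eta$
  \cite{Jac,Jia}.
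 \item[(F4)] (Genericity) If $M$ has no head normal form, $N$ is a normal form and
  $C[M]=_\beta N$, then $C[L]=_\beta N$ for every term $L$ \cite[14.3.24]{Bar}.
\end{enumerate}
Only (F1) enters the proof of the main theorem.

\section{Types, Terms \& Automorphisms}\label{sec:defs}

\subsection{Type Algebras}

\begin{definition}
A \emph{type algebra} is a nonempty set $T$ with an injective map
${\To}\colon T\times T\to T$. An \emph{atom} is a type which is not of the form
$s\To t$. If $t = t_1\To\dots\To t_n\To r$, then $t_i$ is the $i$--th
\emph{argument} of $t$. The \emph{length} of $t$ is its number of arguments, finite
or infinite. A type of finite length ends in an atom, its \emph{result}.
\end{definition}

These are the invertible type algebras of \cite{BDS}.

\begin{example}\label{ex:types}
The \emph{simple types} over a set of atoms form a type algebra. So does the
singleton, whose only type has infinite length. Possibly infinite binary trees with
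leaves labelled $o$ form a type algebra as well. For $n\geq1$ let $T_n$ be its
subalgebra generated by $o$ and the solution $U$ of
$U = U\To\dots\To U\To o$, with $n$ arguments. All types of $T_n$ have finite length.
\end{example}

\subsection{Exponential Representations}

A representation of the lambda calculus over $T$ in a monad $P$ consists of module
morphisms
\[ \App_{s,t}\colon P_{s\To t}\times P_s\to P_t \ ,\qquad
   \Abs_{s,t}\colon P^s_t\to P_{s\To t} \qquad (s,t\in T). \]

\begin{definition}
A representation is \emph{exponential} if each $\Abs_{s,t}$ is an isomorphism with
inverse $M\mapsto\App_{s,t}(M,*)$.
\end{definition}

The two inverse laws are the rules $\beta$ and $\eta$. They imply
$\App(M,N)=\Abs^{-1}(M)[*:=N]$. Conversely, this formula completes any family of
module isomorphisms $\Abs_{s,t}$ to an exponential representation. Hence a monad
morphism between exponential representations is a morphism of representations as
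soon as it commutes with $\Abs$.

Let $\Lambda=\Lambda_T$ be the quotient by $\beta\eta$ of the initial representation
of \cite{AZ}. It is the initial exponential representation. Indeed, the unique
morphism from raw syntax to an exponential representation commutes with constructors
and substitution, and so identifies convertible terms. We write terms with named
variables, and equality of terms means equality in $\Lambda$.

\subsection{Inner \& Outer Automorphisms}

A \emph{morphism of types} $f\colon s\to t$ is an element of $\Lambda(\{m:s\})_t$.
We write $f(M)$ for $f[m:=M]$. Types and their morphisms form a category under
substitution. Let $\G$ be its groupoid of isomorphisms. A monad endomorphism
$\varphi$ of $\Lambda$ satisfies $\varphi(f(M))=\varphi(f)(\varphi M)$, so it induces
a functor $\G\to\G$ which is the identity on objects.

\begin{definition}
For a family $h=(h_t\in\G(t,t))_{t\in T}$, the \emph{inner automorphism} $\iota_h$
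sends $M\in\Lambda(V)_t$ to
\[ \iota_h(M) := h_t\bigl(M[x := h_s^{-1}(x)]_{s\in T,\,x\in V_s}\bigr) \ . \]
\end{definition}

This is a monad morphism, and we have $\iota_h\iota_{h'}=\iota_{hh'}$ and
$\varphi\iota_h\varphi^{-1}=\iota_{\varphi(h)}$. The inner automorphisms thus form a
normal subgroup of the group $\Aut(\Lambda)$ of monad automorphisms. The quotient is
denoted by $\Out(\Lambda)$.

\subsection{Shifts \& Cellular Automata}

The \emph{argument graph} of $T$ has the types as vertices, and an edge
$(t,i)\colon t\to t_i$ for each argument of $t$. Let $C$ be the set of types which
lie on a cycle of this graph or are reachable from one.

\begin{lemma}\label{lem:finite}
If $T$ is finitely generated, then $C$ is finite, and only finitely many types are
reachable from a given type $t$. Every sufficiently long path from $t$ ends in $C$.
\end{lemma}
\begin{proof}
For each generator of the form $r\To s$ choose expressions for $r$ and $s$ in the
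generators. Let $B$ be the finite set of generators and values of subexpressions of
these expressions. By injectivity, $r\To s\in B$ implies $r,s\in B$, so no edge
leaves $B$. Given an expression for $t$, each argument of $t$ lies in $B$ or is the
value of a proper subexpression. Hence finitely many types are reachable from $t$,
and every long path from $t$ ends in $B$. All cycles therefore lie in $B$, and
$C\subseteq B$. Finally, a long path from $t$ repeats a vertex, so it ends in $C$.
\end{proof}

\begin{definition}
Let $T$ be finitely generated, with all types of finite length. Then $C$ spans a
finite graph. Let $X_T$ be the compact space of left--infinite paths
$x=\dots e_{-1}e_0$ in it. The shift $\sigma\colon X_T\to X_T$ deletes the last edge,
and $\tau(x)$ is the end vertex of $x$. We write $\Aut(X_T)$ for the group of
homeomorphisms $F$ of $X_T$ which commute with $\sigma$ and satisfy
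$\tau(Fx)\cong\tau(x)$ in $\G$ for all $x$.
\end{definition}

\begin{example}(Ex.~\ref{ex:types} cont.)\label{ex:shift}
For $T_n$ we have $C=\{U\}$, with $n$ loops. So $\Aut(X_{T_n})$ is the automorphism
group $\Aut(\sigma_n)$ of the one--sided full shift on $n$ letters. It has order $2$
for $n=2$ \cite{Hed} and contains a nonabelian free group for $n\geq3$ \cite{BFK}.
\end{example}

The untyped calculus needs the infinite alphabet $A=\{1,2,\dots\}$. We write $A^*$
for the set of finite words and $\last(u)$ for the last letter of $u$.

\begin{definition}\label{def:ca}
Let $v\colon A^*\to A^*$ preserve lengths and prefixes. A letter $i$ is a \emph{wall}
for $v$ if $v(u\,i\,u')=v(u)\,i\,v(u')$ for all words $u,u'$. We call $v$ a
\emph{finitary cellular automaton} if there are $d,n\geq1$ such that
\begin{enumerate}
 \item[(a)] $\last v(uu')=\last v(u')$ whenever $u'$ has length $d$, and
 \item[(b)] every letter $i>n$ is a wall for $v$.
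\end{enumerate}
Such maps are closed under composition. We write $\R$ for the group of bijections $v$
such that $v$ and $v^{-1}$ are finitary cellular automata.
\end{definition}

\begin{mtheorem}\label{thm:main}
Let $T$ be a type algebra.
\begin{enumerate}
 \item If $T$ is the algebra of simple types over a set of atoms, then
  $\Out(\Lambda_T)$ is trivial.
 \item If $T$ is finitely generated and all its types have finite length, then
  $\Out(\Lambda_T)\cong\Aut(X_T)$.
 \item If $T$ is a singleton, then $\Aut(\Lambda_T)\cong\G\rtimes\R$, where $\G$
  corresponds to the inner automorphisms. In particular $\Out(\Lambda_T)\cong\R$.
\end{enumerate}
\end{mtheorem}

The proof occupies the next two sections.

\section{Twists \& Trees}\label{sec:trees}

In this section $T$ is an arbitrary type algebra. We proceed in three steps:
\begin{itemize}
 \item we classify the exponential representations in the monad $\Lambda$;
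 \item we let $\G$ act faithfully on trees of argument positions;
 \item we show that each automorphism of $\Lambda$ acts on $\G$ as conjugation by tree
  automorphisms, and determine which ones occur.
\end{itemize}

\subsection{The Representations in $\Lambda$}

A module morphism $\rho\colon\Lambda_s\to\Lambda_t$ commutes with the substitution
$[m:=M]$. It is therefore given by $M\mapsto f(M)$ for a unique $f\colon s\to t$,
namely $f=\rho(m)$. Consequently, any module isomorphism
$\Lambda^s_t\to\Lambda_{s\To t}$ is $\Abs_{s,t}$ followed by a unique element of $\G$.

\begin{definition}
A \emph{twist} is a family $g=(g_{s,t}\in\G(s\To t,s\To t))_{s,t\in T}$. We write
$\Lambda^g$ for the exponential representation in $\Lambda$ with abstractions
$g_{s,t}\circ\Abs_{s,t}$, and $\varphi_g\colon\Lambda\to\Lambda^g$ for the initial
morphism.
\end{definition}

So the $\Lambda^g$ are all the exponential representations in $\Lambda$, and
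$\Lambda^g$ is initial if and only if $\varphi_g$ is invertible. Omitting indices,
\begin{equation}\label{eq:phi}
 \varphi_g(\lambda x.M)=g(\lambda x.\varphi_gM) \ ,\qquad
 \varphi_g(MN)=g^{-1}(\varphi_gM)\;\varphi_gN \ ,
\end{equation}
and $\varphi_g$ is the only monad endomorphism satisfying the first equation.

\begin{lemma}\label{lem:twist}
\begin{enumerate}
 \item Every automorphism of $\Lambda$ is of the form $\varphi_g$, and the
  endomorphism $\varphi_g$ determines $g$.
 \item $\varphi_g\varphi_{g'}=\varphi_{g''}$, where
  $g''_{s,t}=\varphi_g(g'_{s,t})\,g_{s,t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\varphi$ is an automorphism, then $\varphi\circ\Abs_{s,t}\circ\varphi^{-1}$ is a
module isomorphism. It equals $g_{s,t}\circ\Abs_{s,t}$ for some twist $g$, whence
$\varphi=\varphi_g$. The twist is recovered from
$g^{-1}(m)=\lambda x.\varphi_g(mx)$. For the second claim,
\[ \varphi_g\varphi_{g'}(\lambda x.M)=\varphi_g\bigl(g'(\lambda x.\varphi_{g'}M)\bigr)
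   =\varphi_g(g')\bigl(g(\lambda x.\varphi_g\varphi_{g'}M)\bigr)\ . \qedhere \]
\end{proof}

For $e\in\G(s,s')$ and $f\in\G(t,t')$ define $e\To f\in\G(s\To t,s'\To t')$ by
\[ (e\To f)(m):=\lambda x.\,f\bigl(m\;e^{-1}(x)\bigr) \ . \]

\begin{example}\label{ex:inner}
The twist of $\iota_h$ is $g_{s,t}=h_{s\To t}\,(h_s\To h_t)^{-1}$. Indeed, let $M'$
be obtained from $M$ by applying $h^{-1}$ to the free variables other than $x$. Then
$\iota_h(\lambda x.M)=h_{s\To t}(\lambda x.M')$, whereas
$\lambda x.\iota_hM=(h_s\To h_t)(\lambda x.M')$.
\end{example}

\subsection{Hereditary Permutations}\label{sec:hp}

Let $t=t_1\To\dots\To t_n\To r$ and $t'=t'_1\To\dots\To t'_n\To r$, where $n\geq0$ and
$r$ is any type. For $\pi\in S_n$ and $f_i\in\G(t_i,t'_{\pi i})$ define a morphism
$t\to t'$ by
\[ [\pi;f_1,\dots,f_n](m):=
   \lambda x_1\dots x_n.\;m\;f_1^{-1}(x_{\pi1})\dots f_n^{-1}(x_{\pi n}) \ . \]
For $n=0$ this is an identity. If $r$ is not an atom, the rule $\eta$ allows us to
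increase $n$ by padding with an identity. For equal $n$, the rule $\beta$ gives
\begin{equation}\label{eq:wreath}
 [\rho;e_1,\dots,e_n]\,[\pi;f_1,\dots,f_n]=[\rho\pi;e_{\pi1}f_1,\dots,e_{\pi n}f_n]\ .
\end{equation}
Finite nested bracket expressions can thus be composed and inverted formally, and
they denote isomorphisms.

\begin{lemma}\label{lem:hp}
Every morphism of $\G$ is denoted by a finite nested bracket expression. Hence $\G$
is generated, under composition and $\To$, by the identities and the swaps
\[ c\colon(r\To s\To t)\to(s\To r\To t)\ ,\qquad c(m)=\lambda yx.\,mxy \ . \]
\end{lemma}
\begin{proof}
Take a term representing $f\in\G(t,t')$ and erase its types. By (F1) the erasure
$\beta$--reduces to a finite hereditary permutation. Each step lifts to a typed step:
in a well--typed term $\App_{r,s}(\Abs_{r',s'}(M),N)$ we have $(r,s)=(r',s')$, because
$\To$ is injective. So $f$ is represented by a typed term
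$\lambda x_1\dots x_n.\,mN_1\dots N_n$ whose erasure is a finite hereditary
permutation. Its typing shows that $t,t'$ have the form above and that $N_i$ is a
morphism $t'_{\pi i}\to t_i$. By induction on this term, each $N_i$, and hence its
inverse, is denoted by a bracket expression. So is $f$.

Finally, $[\pi;f_1,\dots,f_n]=[\pi;1,\dots,1]\,(f_1\To\dots\To f_n\To1)$, and the first
factor is a composite of adjacent transpositions $1\To\dots\To1\To c$.
\end{proof}

In particular, isomorphic types of finite length have the same result.

\begin{definition}
The \emph{tree} $\Tr(t)\subseteq A^*$ of a type $t$ consists of the empty word and the
words $iu$, where $t$ has an $i$--th argument and $u\in\Tr(t_i)$. Equivalently, its
nodes are the finite paths from $t$ in the argument graph. We write $\tau(u)$ for the
end vertex of such a path. A \emph{tree map} $a\colon\Tr(t)\to\Tr(t')$ is a map
preserving lengths and prefixes. Its \emph{section} at $u$ is the tree map $a_u$
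defined by $a(uu')=a(u)\,a_u(u')$.
\end{definition}

For a nonempty word $u$, let $u^+$ be $u$ with its first letter increased by $1$. Tree
maps $a\colon\Tr(s)\to\Tr(s')$ and $b\colon\Tr(t)\to\Tr(t')$ give a tree map
$a\To b\colon\Tr(s\To t)\to\Tr(s'\To t')$, defined by
\[ (a\To b)(1u):=1\,a(u) \ ,\qquad (a\To b)(u^+):=b(u)^+ \ . \]
This operation preserves composites and identities. A bracket expression acts on trees by
\[ [\pi;f_1,\dots,f_n](iu):=
 \begin{cases}\pi(i)\,f_i(u)&\text{if }i\leq n,\\ iu&\text{if }i>n.\end{cases} \]

\begin{lemma}\label{lem:faithful}
This defines a faithful functor from $\G$ to trees, which preserves $\To$.
\end{lemma}
\begin{proof}
The action is compatible with padding, with $\To$ and with \eqref{eq:wreath}. It thus
suffices to show that a bracket expression $t\to t$ acts trivially if and only if it
denotes $1$. If it acts trivially, all its permutations are trivial, and it denotes $1$
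by induction and $\eta$. If it denotes $1$, then the corresponding untyped finite
hereditary permutation $\lambda x_1\dots x_n.\,mN_1\dots N_n$, being $\beta$--normal,
$\eta$--reduces to $m$. Each $N_i$ must then $\eta$--reduce to $x_i$. So $\pi=1$, and by
induction all the permutations are trivial.
\end{proof}

From now on we regard $\G(t,t')$ as a set of tree isomorphisms $\Tr(t)\to\Tr(t')$.

\subsection{From Twists to Tree Maps}

\begin{definition}
For a twist $g$, let $w^g=(w_t\colon\Tr(t)\to\Tr(t))_{t\in T}$ be the unique family of
tree maps with
\begin{equation}\label{eq:w}
 w_{s\To t}=g_{s,t}\,(w_s\To w_t)\qquad\text{for all }s,t\in T.
\end{equation}
\end{definition}

This recursion is well--founded even if the types are not. It defines the values at
$1u$ and at $u^+$ from a value at $u$, and $u$ has a smaller sum of letters. The tree
of an atom has a single node.

\begin{lemma}\label{lem:conj}
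For every twist $g$ and every $f\in\G(t,t')$ we have
$w^g_{t'}\,f=\varphi_g(f)\,w^g_t$.
\end{lemma}
\begin{proof}
Write $w=w^g$ and $\varphi=\varphi_g$. The morphisms satisfying the equation include
the identities and are closed under composition. We check the two remaining cases of
Lemma~\ref{lem:hp}.

Suppose the equation holds for $e\in\G(s,s')$ and $f\in\G(t,t')$. By \eqref{eq:phi},
$\varphi(e\To f)=g_{s',t'}\,(\varphi e\To\varphi f)\,g_{s,t}^{-1}$. Therefore
\[ \varphi(e\To f)\,w_{s\To t}=g_{s',t'}\,\bigl(\varphi(e)w_s\To\varphi(f)w_t\bigr)
 =g_{s',t'}\,(w_{s'}e\To w_{t'}f)=w_{s'\To t'}\,(e\To f) \ . \]

For the swap put $\gamma_{r,s,t}:=g_{r,s\To t}\,(1\To g_{s,t})$. For $x:r$ and $y:s$,
two uses of \eqref{eq:phi} give $\varphi(\lambda xy.M)=\gamma_{r,s,t}(\lambda xy.\varphi M)$
and $\varphi(mxy)=\gamma_{r,s,t}^{-1}(m)\,x\,y$. Hence
$\varphi(c)=\gamma_{s,r,t}\,c\,\gamma_{r,s,t}^{-1}$. Two uses of \eqref{eq:w} give
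$w_{r\To s\To t}=\gamma_{r,s,t}\,(w_r\To w_s\To w_t)$. Since $c$ exchanges the first
two subtrees,
\[ \varphi(c)\,w_{r\To s\To t}=\gamma_{s,r,t}\,c\,(w_r\To w_s\To w_t)
 =\gamma_{s,r,t}\,(w_s\To w_r\To w_t)\,c=w_{s\To r\To t}\,c\ . \qedhere \]
\end{proof}

\begin{lemma}\label{lem:mult}
If $\varphi_g\varphi_{g'}=\varphi_{g''}$, then $w^g_t\,w^{g'}_t=w^{g''}_t$ for all $t$.
\end{lemma}
\begin{proof}
Write $w=w^g$ and $w'=w^{g'}$. By Lemma~\ref{lem:conj},
\[ w_{s\To t}\,w'_{s\To t}=w_{s\To t}\,g'_{s,t}\,(w'_s\To w'_t)
   =\varphi_g(g'_{s,t})\,g_{s,t}\,(w_sw'_s\To w_tw'_t) \ . \]
By Lemma~\ref{lem:twist}, this is equation \eqref{eq:w} for $g''$.
\end{proof}

\begin{definition}
A family $w=(w_t)_{t\in T}$ of automorphisms of the trees $\Tr(t)$ is
\emph{admissible} if, for all $s,t$, both
\begin{equation}\label{eq:adm}
 w_{s\To t}\,(w_s\To w_t)^{-1}\qquad\text{and}\qquad w_{s\To t}^{-1}\,(w_s\To w_t)
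\end{equation}
belong to $\G(s\To t,s\To t)$.
\end{definition}

\begin{theorem}\label{thm:trees}
For every type algebra $T$, the admissible families form a group, and
$\varphi_g\mapsto w^g$ is an isomorphism from $\Aut(\Lambda_T)$ onto this group. It
sends $\iota_h$ to $h$. Thus $\varphi_g$ is inner if and only if $w^g_t\in\G(t,t)$ for
all $t$.
\end{theorem}
\begin{proof}
The trivial twist gives the identity family. By Lemmas~\ref{lem:twist} and
\ref{lem:mult}, we obtain a homomorphism from $\Aut(\Lambda)$ to families of tree
automorphisms. If $\varphi_{g'}$ is the inverse of $\varphi_g$, then the two maps
\eqref{eq:adm} for $w=w^g$ are $g_{s,t}$ and $g'_{s,t}$. So $w^g$ is admissible, and it
determines $g$ by Lemma~\ref{lem:faithful}.

Conversely, let $w$ be admissible, and define twists $g,g'$ by \eqref{eq:adm}. Then
$w^g=w$ and $w^{g'}=w^{-1}$. Write $\varphi_g\varphi_{g'}=\varphi_{g''}$. By
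Lemma~\ref{lem:mult} we have $w^{g''}=1$, so $g''=1$ by \eqref{eq:w} and
Lemma~\ref{lem:faithful}. In the same way $\varphi_{g'}\varphi_g=1$.

Finally, by Ex.~\ref{ex:inner} the family $h$ solves \eqref{eq:w} for the twist of
$\iota_h$.
\end{proof}

\begin{example}
Not every twist gives an automorphism. In the untyped calculus take $g=c$, so that $M$
applied to $N$ becomes $\lambda y.MyN$. On words of length one, \eqref{eq:w} gives
$w^g(i)=i+1$. Hence $\Lambda^g$ is exponential but not initial.
\end{example}

\section{The Outer Automorphism Group}\label{sec:out}

\subsection{Simple Types}

For simple types, induction on $t$ in \eqref{eq:w} shows that $w^g_t\in\G(t,t)$ for
every twist $g$. By Thm.~\ref{thm:trees} this proves part~1 of Thm.~\ref{thm:main}.

\subsection{Recursive Types of Finite Length}

Let $T$ be finitely generated, with all types of finite length, and put $X=X_T$. We
regard nodes of trees as paths. For paths $p,q$, finite or left--infinite, $p\sim_jq$
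means that both have at least $j$ edges and that their last $j$ edges coincide.

\begin{definition}
Let $a\colon\Tr(t)\to\Tr(t')$ be a tree isomorphism and $F\colon X\to X$ a continuous
map. We say that $a$ \emph{follows} $F$ if
\begin{enumerate}
 \item[(i)] $\tau(a(u))\cong\tau(u)$ for every node $u$, and
 \item[(ii)] for every $j$ there is $J$ such that $u\sim_Jx$ implies $a(u)\sim_jF(x)$,
  for all $u\in\Tr(t)$ and $x\in X$.
\end{enumerate}
\end{definition}

Every vertex of $C$ is the end of a left--infinite path. So Lemma~\ref{lem:finite}
gives the following, for fixed $t$ and $J$:
\begin{equation}\label{eq:approx}
 \text{every sufficiently long }u\in\Tr(t)\text{ satisfies }u\sim_Jx
 \text{ for some }x\in X.
\end{equation}

\begin{lemma}\label{lem:follow}
\begin{enumerate}
 \item If $a$ follows $F$ and $b$ follows $F'$, then $ba$, when defined, follows $F'F$.
 \item If $a$ follows a homeomorphism $F$, then $a^{-1}$ follows $F^{-1}$.
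 \item If $a$ and $b$ follow $F$, then so does $a\To b$.
 \item A tree isomorphism $\Tr(t)\to\Tr(t')$ follows the identity if and only if it
  lies in $\G(t,t')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim 1 is immediate, and so is condition (i) in claims 2 and 3.

2. Given $j$, choose $j'$ by uniform continuity such that $y\sim_{j'}y'$ implies
$F^{-1}y\sim_jF^{-1}y'$. Choose $J\geq j$ such that $u\sim_Jx$ implies
$a(u)\sim_{j'}Fx$. Suppose $a(u)\sim_{j'}y$, with $u$ so long that \eqref{eq:approx}
provides some $x\sim_Ju$. Then $Fx\sim_{j'}y$, so $u\sim_jx\sim_jF^{-1}y$.

3. The path $1u$ is the path $u$ with one edge put in front, and the path $u^+$ differs
from $u$ only in its first edge. Neither change affects (ii).

4. The sections of an element of $\G$ lie in $\G$, which gives (i). From some depth $d$
on they are identity morphisms. So the element changes at most the first $d$ edges of
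any path, which gives (ii).

Conversely, let $a$ follow the identity. By \eqref{eq:approx}, the paths $a(u)$ and $u$
have the same last edge for all long $u$. For such $u$ we get $\tau(a(u))=\tau(u)$ and
$a_u=1$. We show $a_u\in\G(\tau(u),\tau(a(u)))$ for all $u$ by descending induction on
the length. By (i), the types $\tau(u)$ and $\tau(a(u))$ have the same finite length $n$
and the same result. Hence $a_u=[\pi;a_{u1},\dots,a_{un}]$, where $\pi$ is the
permutation induced on the children of $u$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}, part 2]
A type $t\notin C$ is not reachable from its arguments, so each of them reaches fewer
types than $t$ does. We can therefore argue by induction from the arguments of $t$ to
$t$, with the types in $C$ as base case. Note that the identity of the tree of an atom
follows every $F$.

\emph{The homomorphism.} Let $w$ be admissible. Unfolding \eqref{eq:w} along a type $t$
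of length $n$ gives $k_t\in\G(t,t)$ with
\begin{equation}\label{eq:unfold}
 w_t=k_t\,(w_{t_1}\To\dots\To w_{t_n}\To1)\ ,\qquad\text{that is,}\qquad
 w_t(iu)=k_t\bigl(i\,w_{t_i}(u)\bigr)\ .
\end{equation}
Induction on the length of $u$ shows that every $w_t$ satisfies (i). For a path $u$
starting at $t$, write $w(u)$ for $w_t(u)$. Choose $d$ such that each of the finitely
many $k_t$ with $t\in C$ changes at most the first $d$ edges of a path. Applying
\eqref{eq:unfold} once for each edge of $u'$, we obtain, for every path $u'u$ in $C$,
\begin{equation}\label{eq:local}
 w(u'u)\sim_jw(u)\qquad\text{if $u$ has at least $j+d$ edges.}
\end{equation}
Hence for $x\in X$ there is a unique $F(x)\in X$ such that $F(x)\sim_jw(u)$ for every
$j$ and every suffix $u$ of $x$ with at least $j+d$ edges. The map $F$ is continuous. It
commutes with $\sigma$ because $w$ preserves prefixes, and $\tau(Fx)\cong\tau(x)$ by (i).

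By \eqref{eq:local}, $w_t$ follows $F$ for $t\in C$. By induction, using
\eqref{eq:unfold} and Lemma~\ref{lem:follow}, it does so for all $t$. As $C$ is finite,
$J$ can be chosen independently of $t\in C$ in (ii), which shows that $F$ is the only
map followed by all the $w_t$. By Lemma~\ref{lem:follow}(1), $w\mapsto F$ is thus a
homomorphism to $\Aut(X_T)$.

\emph{The kernel.} By Lemma~\ref{lem:follow}(4), $F=1$ if and only if all $w_t$ lie in
$\G$. By Thm.~\ref{thm:trees}, these families are the inner automorphisms.

\emph{Surjectivity.} Let $F\in\Aut(X_T)$. For $t\in C$ choose $x\in X$ with $\tau(x)=t$,
and put $t'=\tau(Fx)$. Since $F$ maps $\sigma^{-l}(x)$ bijectively onto
$\sigma^{-l}(Fx)$ for every $l$, the equation $F(xu)=F(x)\,a(u)$ defines a tree
isomorphism $a\colon\Tr(t)\to\Tr(t')$. It satisfies (i) by the definition of
$\Aut(X_T)$, and (ii) by uniform continuity. Let $w_t$ be $a$ followed by any element of
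$\G(t',t)$. For $t\notin C$ put, inductively, $w_t:=w_{t_1}\To\dots\To w_{t_n}\To1$.

By Lemma~\ref{lem:follow}, every $w_t$ follows $F$. So the maps \eqref{eq:adm} follow
the identity, and therefore lie in $\G$. The family $w$ is admissible and is sent to $F$.
\end{proof}

\subsection{The Untyped Calculus}

Now let $T$ be a singleton. There is one tree, $A^*$, and an admissible family is a
single automorphism of it. The group $\G$ consists of the tree automorphisms $f$ with
$\last f(u)=\last u$ for all but finitely many $u$. Indeed, bracket expressions have this
property, and the converse follows by induction on the length of the longest exceptional
word.

For a tree automorphism $v$ define $\Delta v$ by $(\Delta v)(iu):=i\,v(u)$. Then $\Delta$
is a homomorphism, and $\Delta v=v\To\Delta v$.

\begin{lemma}\label{lem:ca}
A tree automorphism $v$ is a finitary cellular automaton if and only if
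$v\,(\Delta v)^{-1}\in\G$.
\end{lemma}
\begin{proof}
The second condition says that
\begin{equation}\label{eq:strip}
 \last v(iu)=\last\bigl(i\,v(u)\bigr)
\end{equation}
for all but finitely many words $iu$. Equivalently, for some $d,n\geq1$ it holds for all
words longer than $d$ and for all words containing a letter greater than $n$.

For words longer than $d$, \eqref{eq:strip} is equivalent to condition (a) of
Def.~\ref{def:ca}, by removing first letters one at a time. For a word $u_1ju_2$ with
$j>n$, condition (b) makes both sides of \eqref{eq:strip} equal to $\last(j\,v(u_2))$.
Conversely, repeated use of \eqref{eq:strip} gives
$\last v(u_1ju_2)=\last v(ju_2)=\last(j\,v(u_2))$. Applied to all prefixes of $u_2$, this
is (b).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}, part 3]
Let $W$ be the group of admissible tree automorphisms. By Thm.~\ref{thm:trees},
$W\cong\Aut(\Lambda)$, and $\G$ is the normal subgroup of inner automorphisms.

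\emph{$\R\subseteq W$.} Let $v\in\R$ and write $v=k\,\Delta v$ with $k\in\G$. Then
\[ v\To v=(1\To k)(v\To\Delta v)=(1\To k)\,\Delta v \ , \]
so $v\,(v\To v)^{-1}=k\,(1\To k)^{-1}\in\G$. The same applies to $v^{-1}$.

\emph{$\R\cap\G=1$.} For $v$ in the intersection and $i$ large, we have
$i\,v(u)=v(iu)=iu$ for all $u$.

\emph{$W=\G\R$.} Let $w=g\,(w\To w)$ be admissible, with $g=[\rho;g_1,\dots,g_n]$. Put
$\rho(j)=j$ and $g_j=1$ for $j>n$, and write $w(iu)=\pi(i)\,w_i(u)$. Comparing both
sides of the equation for $w$ gives
\[ w_1=g_1\,w\ ,\qquad \pi(i+1)=\rho(\pi(i)+1)\ ,\qquad w_{i+1}=g_{\pi(i)+1}\,w_i\ . \]
So all $w_i$ lie in the coset $\G w$. Since $\pi$ is injective, $\pi(i)\geq n$ for all
large $i$. For those $i$ we get $\pi(i+1)=\pi(i)+1$ and $w_{i+1}=w_i$. Let $v$ be the
eventual value of $w_i$. A bijection of $A$ which is eventually a translation is
eventually the identity, so $\pi(i)=i$ for large $i$. It follows that, for $N$ large,
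\[ w\,(\Delta v)^{-1}=[\pi;w_1v^{-1},\dots,w_Nv^{-1}]\in\G \ . \]
As $v\in\G w$, also $v\,(\Delta v)^{-1}\in\G$, and $v$ is a finitary cellular automaton
by Lemma~\ref{lem:ca}. The same argument applies to $w^{-1}$, whose eventual section is
$v^{-1}$. Hence $v\in\R$ and $w\in\G v$.
\end{proof}

\begin{example}\label{ex:flip}
Each outer class has a simple representative. Let $v\in\R$ and $k=v\,(\Delta v)^{-1}$.
Then $\Delta v=k^{-1}v$ lies in the class of $v$, and its twist is
$(v\To\Delta v)(\Delta v\To\Delta v)^{-1}=k\To1$. The corresponding automorphism is
\begin{equation}\label{eq:normal}
 \varphi(MN)=\varphi(M)\;k(\varphi N)\ ,\qquad
 \varphi(\lambda x.M)=\lambda x.\,\varphi(M)[x:=k^{-1}(x)]\ .
\end{equation}
If $v$ exchanges the letters $1$ and $2$ everywhere, then $k=c$, and we recover
\eqref{eq:flip}. It is an involution because $(\Delta v)^2=1$, and it is not inner because
$v\neq1$.
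\end{example}

\begin{corollary}\label{cor:subgroups}
For the untyped calculus, every group $\Aut(\sigma_n)$ embeds in $\Out(\Lambda)$.
Conversely, every finitely generated subgroup of $\Out(\Lambda)$ embeds in some
$\Aut(\sigma_n)$.
\end{corollary}
\begin{proof}
Let $F\in\Aut(\sigma_n)$. It permutes the constant sequences, say
$F(\dots aa)=\dots a'a'$. Identify the first $n^2$ letters of $A$ with the pairs $(b,a)$,
where $1\leq a,b\leq n$. Cut a word into letters greater than $n^2$, which we keep, and
maximal blocks of pairs with constant second component. Replace each block
$(b_1,a)\dots(b_l,a)$ by $(b'_1,a')\dots(b'_l,a')$, where
\[ F(\dots aa\,b_1\dots b_l)=\dots a'a'\,b'_1\dots b'_l \ . \]
The last letter of $F(x)$ depends on boundedly many letters of $x$, so this is a finitary
cellular automaton, and it determines $F$. Since $a\mapsto a'$ is injective, maximal
blocks go to maximal blocks. The construction therefore preserves composition, and embeds
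$\Aut(\sigma_n)$ in $\R$.

Conversely, for a finitely generated subgroup of $\R$ there is $n$ such that all letters
greater than $n$ are walls for all its elements. These elements permute the words over
$\{1,\dots,n+1\}$, and by Def.~\ref{def:ca}(a) they act on left--infinite sequences over
this alphabet as shift automorphisms. The action is faithful: $v(u)$ can be read off the
image of a sequence ending in $(n+1)\,u$, and $v$ is determined by its values on words
over $\{1,\dots,n\}$.
\end{proof}

In particular $\Out(\Lambda)$ contains every finite group and, by Ex.~\ref{ex:shift}, a
nonabelian free group.

\section{Lambda Theories \& the Rule $\eta$}\label{sec:theories}

This section concerns the untyped calculus.

\subsection{The Action on Lambda Theories}

An \emph{extensional lambda theory} is an equivalence relation on $\Lambda(V)$, for a fixed
countably infinite $V$, which is compatible with application and abstraction. These
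theories form a complete lattice; see \cite{MS} for a survey of lattices of lambda theories.
By \eqref{eq:phi}, the preimage of a theory under an automorphism is a theory, so
$\Aut(\Lambda)$ acts on the lattice. Theories are closed under substitution and contexts,
so inner automorphisms act trivially.

\begin{theorem}\label{thm:faithful}
The group $\Out(\Lambda)\cong\R$ acts faithfully on the lattice of extensional lambda
theories. In particular, every $\Aut(\sigma_n)$ embeds in the automorphism group of this
lattice.
\end{theorem}
\begin{proof}
Suppose that $v\in\R$ fixes every theory. A finitely supported permutation of $A$, applied
letter by letter, belongs to $\R$. Since the kernel of the action is normal, we may
conjugate $v$ by such a permutation and assume that $1$ and $2$ are walls for $v$. Then
$k=v\,(\Delta v)^{-1}$ fixes all words beginning with $1$ or $2$. Hence
\[ k=1\To k_1\ ,\qquad k_1=1\To k_2\qquad\text{with }k_1,k_2\in\G \ . \]
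Let $\varphi$ be the automorphism \eqref{eq:normal}. We compute
\[ \varphi(\omega)=\lambda x.\,k^{-1}(x)\,x=\lambda x.\,k_1^{-1}(xx)\ ,\qquad
   k(\varphi\omega)=\omega\ ,\qquad
   \varphi(\Omega)=\varphi(\omega)\,\omega=k_1^{-1}(\Omega)\ , \]
and $\varphi(\mathbf{I})=\lambda x.k^{-1}(x)$.

Consider the extensional theory generated by $\Omega=\mathbf{I}$, which is consistent by
(F3). Being fixed by $\varphi$, it contains $k_1^{-1}(\Omega)=\lambda x.k^{-1}(x)$, and
therefore
\[ \mathbf{I}=\Omega=k_1\bigl(\lambda x.k^{-1}(x)\bigr)=\lambda x.\,k_2k^{-1}(x) \ . \]
The last term has a normal form, since $k_2k^{-1}\in\G$. By (F2) it equals $\mathbf{I}$ in
$\Lambda$, so $k_2=k$. Now $k=1\To1\To k$, and induction on the first letter of a word
shows that $k=1$. Thus $v=\Delta v$, and induction on the length shows that $v=1$.

The last claim follows from Cor.~\ref{cor:subgroups}.
\end{proof}

\subsection{Rigidity without $\eta$}

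\begin{theorem}\label{thm:beta}
The monad $\Lambda_\beta$ of untyped lambda terms modulo $\beta$ has no automorphism other
than the identity.
\end{theorem}
\begin{proof}
In this proof equality means $\beta$--equality. As before, the endomorphisms of the module
$\Lambda_\beta$ are the terms in one variable $m$. Let $\Ap$ be the module morphism
$M\mapsto M\,{*}$ from $\Lambda_\beta$ to its derived module. Then $\Ap\circ\Abs=1$, and
$e:=\Abs\circ\Ap=\lambda x.mx$ is an idempotent different from $1$. Let $\varphi$ be an
automorphism, and put $p=\varphi(e)$.

We first show that $ep=p$. For $a=\lambda x.m$ and $b=m\mathbf{I}$ we have $bea=1$, so
$\varphi(b)\,p\,\varphi(a)=1$. If $p$ had no head normal form, neither would its
substitution instance $p\,\varphi(a)$. Then (F4) would give $\varphi(b)(\mathbf{I})=m$,
which is impossible for a closed term. So $p$ has a head normal form. If it were
$mP_1\dots P_j$, then $pp$ would have a head normal form with $2j$ arguments. Since $pp=p$,
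this forces $j=0$ and $p=1$, which is false. Hence $p$ is equal to an abstraction, that is,
$ep=p$.

For $\varphi^{-1}$ this reads $e\,\varphi^{-1}(e)=\varphi^{-1}(e)$. Applying $\varphi$ gives
$pe=e$, so $p$ equals $1$ modulo $\beta\eta$.

Now consider the module morphisms $\Abs'=\varphi\circ\Abs\circ\varphi^{-1}$ and
$\Ap'=\varphi\circ\Ap\circ\varphi^{-1}$. They satisfy $\Ap'\circ\Abs'=1$ and
$\Abs'\circ\Ap'=p$. Put
\[ f:=\Abs\circ\Ap'\ ,\qquad f':=\Abs'\circ\Ap\ ,\qquad
   \text{so that}\quad ff'=e\ ,\quad f'f=p\ . \]
By (F1), $f$ and $f'$ are finite hereditary permutations. If two such terms have $n$ and
$n'$ leading abstractions, the normal form of their composite has $\max(n,n')$ of them. Since
$f$ is an abstraction and $ff'=e$, it follows that $f=\lambda x.\,m\,q(x)$, and that $f'$ is
$1$ or $\lambda x.\,m\,q'(x)$, for finite hereditary permutations $q,q'$. Then $ff'=e$ gives
$q=1$ in the first case and $q'q=1$ in the second, where the same count yields $q=q'=1$.
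Hence $f=e$ and $f'\in\{1,e\}$.

As $\Abs$ is injective, $f=e$ gives $\Ap'=\Ap$. Then $f'=p\neq1$, so $f'=e$. As $\Ap$ is
surjective, $\Abs'=\Abs$. Thus $\varphi$ fixes variables and commutes with abstraction and
application, so it is the identity.
\end{proof}

\section{Conclusions \& Future Work}

We have determined how far substitution determines the constructors of the lambda calculus,
given that they form an initial representation. For untyped terms modulo $\beta$ it
determines them completely. For simply--typed terms modulo $\beta\eta$ it determines them up
to conjugation. For untyped terms modulo $\beta\eta$, and for finitely generated recursive
types of finite length, the remaining freedom is a group of reversible cellular automata.
Unlike the theorem of \cite{AZ}, these results have not been checked in a proof assistant.

Several questions remain. Thm.~\ref{thm:trees} holds for every type algebra, but the only
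algebra with types of infinite length for which we have identified the outer group is the
singleton. We have also kept the types fixed, and one could allow automorphisms to permute
them. Finally, we do not know whether every automorphism of the lattice of extensional lambda
theories comes from $\R$.

\begin{thebibliography}{BDMS26}

\bibitem[AZ11]{AZ} B.~Ahrens and J.~Zsid\'o.
Initial semantics for higher--order typed syntax in Coq.
\emph{J. Formalized Reasoning} 4(1), 2011.

\bibitem[Alt26]{Alt} T.~Altenkirch.
Hereditary permutations for simple types revisited: A baby case for University Algebra.
arXiv:2611.26507, 2026.

\bibitem[Bar84]{Bar} H.~Barendregt.
\emph{The Lambda Calculus: Its Syntax and Semantics}. Revised edition, North--Holland, 1984.

\bibitem[BDS13]{BDS} H.~Barendregt, W.~Dekkers and R.~Statman.
\emph{Lambda Calculus with Types}. Cambridge University Press, 2013.

\bibitem[BK80]{BK} J.~Bergstra and J.~W.~Klop.
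Invertible terms in the lambda calculus. \emph{Theoret. Comput. Sci.} 11, 1980.

\bibitem[BCO21]{BCO} C.~Bleak, P.~J.~Cameron and F.~Olukoya.
Automorphisms of shift spaces and the Higman--Thompson groups: the one--sided case.
\emph{Discrete Analysis}, 2021. arXiv:2004.08478.

\bibitem[BFK90]{BFK} M.~Boyle, J.~Franks and B.~Kitchens.
Automorphisms of one--sided subshifts of finite type.
\emph{Ergodic Theory Dynam. Systems} 10, 1990.

\bibitem[BL85]{BL} K.~Bruce and G.~Longo.
Provable isomorphisms and domain equations in models of typed languages. \emph{STOC}, 1985.

\bibitem[BDMS26]{BDMS} A.~Bucciarelli, A.~De~Faveri, G.~Manzonetto and A.~Salibra.
Groups and inverse semigroups in lambda calculus. \emph{FSCD}, 2026. arXiv:2602.05654.

\bibitem[CHS12]{CHS} R.~Conti, J.~H.~Hong and W.~Szyma\'nski.
The restricted Weyl group of the Cuntz algebra and shift endomorphisms.
\emph{J. Reine Angew. Math.} 667, 2012. arXiv:1006.4791.

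\bibitem[Cun80]{Cun} J.~Cuntz.
Automorphisms of certain simple $C^*$--algebras.
In \emph{Quantum Fields, Algebras, Processes}, Springer, 1980.

\bibitem[Dez76]{Dez} M.~Dezani--Ciancaglini.
Characterization of normal forms possessing inverse in the
$\lambda$--$\beta$--$\eta$--calculus. \emph{Theoret. Comput. Sci.} 2, 1976.

\bibitem[Hed69]{Hed} G.~A.~Hedlund.
Endomorphisms and automorphisms of the shift dynamical system.
\emph{Math. Systems Theory} 3, 1969.

\bibitem[HM07]{HM} A.~Hirschowitz and M.~Maggesi.
Modules over monads and linearity. \emph{WoLLIC}, 2007. arXiv:cs/0608051.

\bibitem[Hyl17]{Hyl} M.~Hyland.
Classical lambda calculus in modern dress.
\emph{Math. Structures Comput. Sci.} 27, 2017. arXiv:1211.5762.

\bibitem[Jac75]{Jac} G.~Jacopini.
A condition for identifying two elements of whatever model of combinatory logic.
In \emph{$\lambda$--Calculus and Computer Science Theory}, LNCS 37, 1975.

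\bibitem[Jia95]{Jia} Y.~Jiang.
Consistency of a $\lambda$--theory with $n$--tuples and easy term.
\emph{Arch. Math. Logic} 34, 1995.

\bibitem[MS10]{MS} G.~Manzonetto and A.~Salibra.
Applying universal algebra to lambda calculus. \emph{J. Logic Comput.} 20, 2010.

\bibitem[Sol19]{Sol} S.~Soloviev.
Automorphisms of types in certain type theories and representation of finite groups.
\emph{Math. Structures Comput. Sci.} 29, 2019.

\end{thebibliography}

\end{document}
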